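# Output-Sensitive Matrix Multiplication by Folding Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $C$ be $U\times U$ matrices over a field, given by their $N$ nonzero entries, and suppose that $AC$ has at most $Z$ nonzero entries. Let $\omega$ be the exponent of a Strassen-like algorithm over this field. The main theorem of Jacob and Stöckel (ESA 2015) states that, with high probability, $AC$ can be computed in time $\tilde O(U^2(Z/U)^{\omega-2}+N)$ and with $\tilde O(U^2(Z/U)^{\omega-2}/(M^{\omega/2-1}B)+U^2/B)$ I/Os, for memory size $M$ and block size $B$.

We give a simpler proof of this theorem, for every field and every $Z$, and without knowing $Z$ in advance. Earlier proofs adapt to the way the nonzero entries are spread over the rows or columns of the output. Ours permutes rows and columns at random and adds up square blocks of the product along diagonals. Two entries of the same row or column are never added together, so dense rows need no special treatment. The only algorithms used as black boxes are sorting and dense square matrix multiplication.

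## 1 Introduction

This paper is about computing a matrix product $AC$ that has few nonzero entries, possibly as a result of cancellations. A natural approach is to hash the columns of $C$ into about $Z/U$ buckets and multiply $A$ by the resulting thin matrix. This fails on output rows that are much denser than average. Jacob and Stöckel [10] therefore estimate the density of every row, group the rows by density, and compress each group separately.

We use a compression for which the problem does not arise. Permute the rows and columns of $AC$ at random and cut it into $s\times s$ blocks. Label the blocks by the addition table of a group, for example

$$\begin{pmatrix}0&1&2&3\\1&0&3&2\\2&3&0&1\\3&2&1&0\end{pmatrix},$$

and add up blocks with equal labels. We call this *folding*. It has two properties.

- No label repeats in a row or column, so an entry only meets entries from random other rows and columns. For $s$ about $Z/U$, it is unlikely to meet a nonzero one.
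- The fold is a convolution of strips of $A$ with strips of $C$. A Fourier transform reduces it to $O((U/s)^2)$ products of $s\times s$ blocks, which cost $O(U^2s^{\omega-2})$ in total.

A majority vote over $O(\log U)$ folds then recovers $AC$.

### 1.1 Preliminaries

We use the models of [10]: the word-RAM, and the I/O model [2] with $M$ words of memory and blocks of $B$ words. A word holds a field element and its indices. Field operations and equality tests take constant time. Input and output are lists of nonzero entries.

The notation $\tilde O$ hides factors polylogarithmic in $U$, all cost bounds are read as at least 1, and $\log$ is the binary logarithm. Sorting or scanning $L\le U^{O(1)}$ records takes $\tilde O(L)$ time and $\tilde O(L/B)$ I/Os. We change the layout of a matrix by sorting whenever needed.

Fix a Strassen-like (recursive bilinear) algorithm that multiplies $s\times s$ matrices over the field $\mathbb F$ in $O(s^\omega)$ operations, where $2\le\omega\le3$.

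**Fact 1 (Folklore, see [4,10]).** *Multiplying $t$ pairs of $s\times s$ matrices takes $\tilde O(ts^\omega)$ time and $\tilde O\big(ts^\omega/(M^{\omega/2-1}B)+ts^2/B\big)$ I/Os.*

*Proof.* If a pair and its product fit in memory, stream the pairs through it. Otherwise run the algorithm on tiles of side $\Theta(\sqrt M)$. Each pair then needs $O((s/\sqrt M)^\omega)$ tile operations of $O(M/B)$ I/Os each. ∎

Let $q=3$ if $1+1=0$ in $\mathbb F$, and let $q=2$ otherwise. Thus $q$ is invertible in $\mathbb F$. Padding with zeros, we assume that $U\ge2$ is a power of $q$. This changes $U$ by at most a factor of 3.

### 1.2 Our results

We prove the following, which is Theorem 3 of [10].

**Theorem 2.** *Let $A,C\in\mathbb F^{U\times U}$, for any field $\mathbb F$, have at most $N$ nonzero entries, and let $AC$ have at most $Z$ nonzero entries. There is a Monte Carlo algorithm with the following guarantees.*

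*(a) Its RAM running time is $\tilde O\big(U^2(Z/U)^{\omega-2}+N\big)$.*

*(b) Its I/O cost is $\tilde O\big(U^2(Z/U)^{\omega-2}/(M^{\omega/2-1}B)+U^2/B\big)$.*

*(c) It lists exactly the nonzero entries of $AC$ with probability at least $1-1/U^2$.*

*If the algorithm is given $Z$, then (a) and (b) hold on every run. If it is not, then with probability at least $1-1/U^2$ it is both correct and within the bounds (a) and (b).*

The contribution is the proof, and we do not improve the bounds. The abstract and introduction of [10] quote (b) with $(Z+N)/B$ in place of $U^2/B$. We prove the form stated in their theorem, and the two agree for dense input. We do not treat their separate theorem for balanced outputs.

| Method | Handling of uneven rows or columns | Recovery tool |
|---|---|---|
| Jacob–Stöckel [10] | Estimate each row's density, then group rows | Hashing, majority |
| Roche [14] | Repeatedly locate unfinished rows | Sparse interpolation |
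| Abboud et al. [1] | Recursively compute a superset of the support | Hashing, isolation |
| Bennett et al. [5] | Double a density threshold, remove verified columns | Expander-based compressed sensing |
| Graia [9] | Double a density threshold, track a residual | Nested compressed sensing |
| This paper | None needed | Folding, majority |

**Table 1.** Proofs that reach at least the exponent of Theorem 2(a) for $Z\ge U$.

**Result structure.** Section 2 analyzes folding, which already proves the theorem when $Z\ge U$ is given. Section 3 uses Freivalds' test to cover unknown $Z$ and $Z<U$.

### 1.3 Related work

The closest ancestor of our construction is Pagh's compressed matrix multiplication [12]. It hashes position $(i,j)$ to a sum $h_1(i)+h_2(j)$ and computes the sketch by Fourier transforms, one outer product at a time. It ignores row densities, as we do, but it takes time $\tilde O(N+UZ)$.

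Folding is this convolution applied to blocks, with random permutations as the hash functions. Other variants of Pagh's sketch are known. Andersson and Karppa [3] compute it with the Walsh–Hadamard transform, and Jahani-Nezhad and Maddah-Ali [11] apply count sketches to blocks for approximate distributed multiplication. Our observation is that blocks of side about $Z/U$ admit fast multiplication while the collision probability stays small for every sparsity pattern. We have not found this in the literature.

The proof in [10] rests on the row-density estimator of Pagh and Stöckel [13], a data structure for rows of bounded density, and a sum over density classes. We keep its majority vote and need none of these three parts. That proof also queries all $U^2$ positions, so as written it does not give (a) when the bound is subquadratic.

Roche [14] obtains the RAM bound through error correction, assuming a field element of order at least $U$. Abboud, Bringmann, Fischer and Künnemann [1] work over arbitrary rings and obtain better exponents from rectangular multiplication and input sparsity. Bennett, Gajulapalli, Golovnev and Warton [5] match those exponents with an algorithm they describe as arguably simpler, and Graia [9] matches them deterministically given a bound on $Z$. Our proof does not give these better exponents.

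The remaining tools are classical. The transform is Yates's [16], and using cube roots of unity in characteristic 2 goes back to Schönhage [15]. Freivalds' test [7] is used to locate nonzero rows in [8,14], and Roche [14] also combines it with a doubling search for $Z$.

**Comparison summary.** Each earlier proof in Table 1 reduces the problem to products of several shapes, in order to serve rows or columns of different densities. For given $Z\ge U$, ours repeats a single non-adaptive computation whose analysis is one union bound. The one ingredient added is a Fourier transform, which we derive in Lemma 2.

## 2 The case of known output size

Let $s\le n\le U$ be powers of $q$ with $n\ge2$, and write $m=n/s=q^e$. The reader may take $n=U$ until Section 3. Let $G=(\mathbb Z/q\mathbb Z)^e$ and identify $[n]$ with $G\times[s]$. An $n\times n$ matrix $X$ then consists of $s\times s$ blocks $X_{a,b}$ with $a,b\in G$. Its *fold* is the family of blocks

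$$\Phi_g=\sum_{a+b=g}X_{a,b}\qquad(g\in G).$$

In other words, position $((a,u),(b,v))$ is added into the *cell* $(a+b,u,v)$. Within a cell, the row $(a,u)$ determines the column $(b,v)$, and conversely. Hence **each cell receives $m$ positions, no two of which share a row or a column.**

> **Algorithm 1: Estimate of $X$ with block side $s$**
>
> 1. Choose independent uniform permutations $\pi,\sigma$ of $[n]$, and move each entry $X_{i,j}$ to position $(\pi(i),\sigma(j))$.
> 2. Fold the permuted matrix.
> 3. For all $i,j$, let $E_{i,j}$ be the value of the cell that receives $(\pi(i),\sigma(j))$.

**Lemma 1.** *If $X$ has at most $Z$ nonzero entries, then $\Pr[E_{i,j}\ne X_{i,j}]\le 2Z/(ns)$ for all $i,j$. If $s=n$, then $E=X$.*

*Proof.* Condition on $\pi(i)$ and $\sigma(j)$. The value $E_{i,j}$ is $X_{i,j}$ plus the entries moved to $m-1$ fixed positions, all outside row $\pi(i)$ and column $\sigma(j)$. Each of these entries comes from a uniformly random one of the $(n-1)^2$ positions of $X$ outside row $i$ and column $j$. So the probability that any of them is nonzero is at most

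$$\frac{(m-1)Z}{(n-1)^2}\le\frac mn\cdot\frac{Z}{n-1}\le\frac{2Z}{ns}.$$

If $s=n$, then $m=1$ and nothing is added to $X_{i,j}$. ∎

Next we run Algorithm 1 on a product without forming the product.

**Lemma 2.** *Given $A\in\mathbb F^{n\times U}$, $C\in\mathbb F^{U\times n}$ and the permutations $\pi,\sigma$, the estimate $E$ of $X=AC$ can be computed*

*(a) in $\tilde O(nUs^{\omega-2})$ time, and*

*(b) with $\tilde O\big(nUs^{\omega-2}/(M^{\omega/2-1}B)+nU/B\big)$ I/Os.*

*Proof.* Permute the rows of $A$ by $\pi$ and the columns of $C$ by $\sigma$. Cut $A$ into $s\times U$ strips $A_a$ and $C$ into $U\times s$ strips $C_b$, where $a,b\in G$. The fold we need is $\Phi_g=\sum_{a+b=g}A_aC_b$.

We compute in the ring $K=\mathbb F[\zeta]/(1+\zeta+\dots+\zeta^{q-1})$, where $\zeta^q=1$. For $q=2$ this is $\mathbb F$ with $\zeta=-1$, and for $q=3$ its elements are pairs of field elements. For $c\in G$, the sum $\sum_{w\in G}\zeta^{w\cdot c}$ factors over the $e$ coordinates. It equals $m$ if $c=0$. Otherwise it has a factor $1+\zeta+\dots+\zeta^{q-1}$ and equals $0$. Therefore, with

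$$\hat A_w=\sum_{a\in G}\zeta^{w\cdot a}A_a,\qquad \hat C_w=\sum_{b\in G}\zeta^{w\cdot b}C_b,$$

we have

$$\frac1m\sum_{w\in G}\zeta^{-w\cdot g}\hat A_w\hat C_w
=\sum_{a,b\in G}\Big(\frac1m\sum_{w\in G}\zeta^{w\cdot(a+b-g)}\Big)A_aC_b=\Phi_g .$$

So we need three transforms and the $m$ products $\hat A_w\hat C_w$.

Each transform acts on at most $nU$ entries. Since $\zeta^{w\cdot a}=\prod_l\zeta^{w_la_l}$, it can be applied one coordinate of $G$ at a time. For coordinate $l$, sort so that the $q$ entries whose indices differ only in that coordinate are adjacent, and multiply each such $q$-tuple by a fixed $q\times q$ matrix. This takes $e\le\log U$ sorts and scans.

Each $\hat A_w\hat C_w$ is a sum of $U/s$ products of $s\times s$ matrices over $K$, and each of those reduces to at most four products over $\mathbb F$. In total there are $t=O(mU/s)=O(nU/s^2)$ such products, and Fact 1 bounds their cost by (a) and (b).

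Finally, sort the $n^2$ pairs $(i,j)$ by cell and merge them with the fold to obtain $E$. All work outside Fact 1 consists of $O(\log U)$ sorts and scans of $O(nU)$ records, which is also within (a) and (b). ∎

Set $k=\lceil4\log U\rceil+2$. By *voting with block side $s$* we mean computing $k$ independent estimates of $AC$ and letting $Y_{i,j}$ be their majority value at $(i,j)$. If there is no majority, any value will do. One sort and one scan [6] find these values, so voting also obeys the bounds of Lemma 2.

**Lemma 3.** *If $AC$ has at most $Z$ nonzero entries and $s\ge\min\{n,32Z/n\}$, then voting returns $Y=AC$ with probability at least $1-n^22^{-k}$.*

*Proof.* By Lemma 1, each estimate of a fixed entry is wrong with probability at most $1/16$. By a union bound over subsets of the $k$ estimates, at least half are wrong with probability at most $2^k16^{-k/2}=2^{-k}$. Now sum over the $n^2$ entries. ∎

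Taking $n=U$ and $s=\Theta(Z/U)$ in Lemmas 2 and 3 gives the theorem when $U\le Z\le U^2$ is known.

## 3 The general case

We now delete the zero rows and columns of the product, which handles $Z<U$, and we search for $s$, which handles unknown $Z$. Both steps use the same test.

**Fact 3 (Freivalds [7]).** *Let $A,C,Y$ have dimensions at most $U$ and $L$ nonzero entries in total. In $\tilde O(L)$ time and $\tilde O(L/B)$ I/Os we can report rows of $D=AC-Y$ so that no zero row is reported, and each nonzero row is missed with probability at most $2^{-k}$. The same holds for columns.*

*Proof.* For $k$ independent uniform $0/1$ vectors $\xi$, compute $D\xi=A(C\xi)-Y\xi$ and report its nonzero coordinates. If $D_{i,j}\ne0$ and the other coordinates of $\xi$ are fixed, at most one value of $\xi_j$ gives $(D\xi)_i=0$. We draw $\xi_j$ only for columns that occur in $C$ or $Y$, so each $D\xi$ takes $O(1)$ sorts and scans of $O(L)$ records. For columns, transpose. ∎

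> **Algorithm 2: Computing $AC$**
>
> 1. Apply Fact 3 with $Y=0$ to find the nonzero rows $I$ and the nonzero columns $J$ of $AC$. If either set is empty, output nothing and stop.
> 2. Let $n$ be the least power of $q$ with $n\ge\max\{2,|I|,|J|\}$. Keep only the rows $I$ of $A$ and the columns $J$ of $C$, and pad with zeros to sizes $n\times U$ and $U\times n$.
> 3. For $s=1,q,q^2,\dots,n$, compute $Y$ by voting with block side $s$. If Fact 3 reports no row of $AC-Y$, output the nonzero entries of $Y$ under their original indices and stop.

*Proof (of Theorem 2).* Step 1 takes $\tilde O(N)$ time and $\tilde O(N/B)$ I/Os, and $N\le 2U^2$ without loss of generality. It never reports a zero row or column. So if the algorithm continues, then $1\le|I|,|J|\le Z$, and hence

$$n\le\min\{U,3Z\}.$$

Let $s^*$ be the first value in the loop that is at least $\min\{n,32Z/n\}$. Either $s^*=1$ or $s^*/q<32Z/n$. In both cases $s^*\le96Z/n$.

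*Correctness.* A correct $Y$ always passes the test. The algorithm therefore stops by round $s^*$ with the right answer unless one of the following happens.

- Step 1 misses a nonzero row or column. This has probability at most $2U2^{-k}$.
- A wrong $Y$ passes the test in one of the at most $U$ rounds. This has probability at most $U2^{-k}$.
- The vote in round $s^*$ is wrong. By Lemma 3, this has probability at most $U^22^{-k}$.

These sum to at most $3U^22^{-k}\le3/(4U^2)$.

We generate each permutation by sorting random keys of $O(\log U)$ bits, which gives a uniform permutation unless two keys tie. With long enough keys, the probability of a tie anywhere in the run is at most $1/(4U^2)$. Counting ties as failures gives (c).

*Cost.* For every $s\le s^*$, since $2\le\omega\le3$ and $n\le U$,

$$nUs^{\omega-2}=O\big(Un^{3-\omega}Z^{\omega-2}\big)=O\big(U^{4-\omega}Z^{\omega-2}\big)=O\big(U^2(Z/U)^{\omega-2}\big).$$

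Also $nU\le U^2$. By Lemma 2, each of the $O(\log U)$ votes up to round $s^*$ is within (a) and (b). Step 2, the tests and the output take $\tilde O(1)$ sorts and scans of $O(N+nU)$ records, which is within the same bounds.

Thus (a) and (b) hold whenever none of the failures above occurs. If $Z$ is given, we end the loop after round $s^*$ regardless of the test, and they hold on every run. ∎
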